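\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newenvironment{pf}{\par\noindent\textbf{Proof: }}{\hfill$\Box$\par\medskip}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\df}{d_{\mathrm{frac}}}
\newcommand{\dm}{d_{\mathrm{mf}}}
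\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Relative-error bounds on the fractional distance of bounded-degree LDPC codes in quadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary LDPC codes of block length $N$ whose node degrees are bounded and whose check degrees are at least three. Three results on their fractional distance are given. First, for any fixed $\epsilon>0$, a deterministic algorithm of complexity $O(N^2)$ produces a lower bound which is within a factor $1+\epsilon$ of the fractional distance. The accuracy previously proved at this complexity was an additive error proportional to $N$, which for long codes exceeds the fractional distance itself. Second, for $(d_v,d_c)$-regular codes with $3\le d_v<d_c$, the fractional distance can be found to within an additive error of one in subcubic time. Third, under the Strong Exponential Time Hypothesis, no algorithm of complexity $O(N^{2-\gamma})$, $\gamma>0$, approximates the fractional distance of all bounded-degree codes within a constant factor.
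\end{abstract}

\section{Introduction}\label{sec:intro}

Linear programming (LP) decoding, introduced by Feldman, Wainwright and Karger~\cite{FWK}, comes with a worst-case guarantee that can be evaluated for a specific code. The relevant parameter is the fractional distance $\df$, the least $L_1$ weight of a nonzero vertex of the fundamental polytope. The LP decoder corrects any $\lceil \df/2\rceil-1$ bit flips, and $\df$ is a lower bound on the minimum distance. For a bounded-degree LDPC code of length $N$, the method of~\cite{FWK} finds $\df$ by solving $O(N)$ linear programs. These programs were made smaller in~\cite{YWF} and~\cite{MWT}. Even with general LP solvers that run in about matrix multiplication time~\cite{CLS},~\cite{LPMM}, the resulting complexity bound is at least cubic.

Burshtein and Goldenberg~\cite{BG} brought the complexity down to $O(N^2)$. They replaced the exact solver by the iterative decoder of~\cite{Bur}, which builds on~\cite{VKlow}, and enforced facets by a penalty term. Their output is always a lower bound on $\df$, and their experiments indicate that it is a good one. However, the accuracy proved at quadratic complexity is additive. For a fixed $\delta_0>0$ and a fixed penalty constant, each program is solved to within $\delta_0N$. Under the degree assumptions of~\cite{BG}, the fractional distance is sublinear in $N$ (Proposition~\ref{prop:sublinear} below). For long codes, this guarantee therefore does not separate the computed bound from zero. We are not aware of an earlier quadratic-time algorithm which is proved to approximate $\df$ within any constant factor.

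We work with plain binary LDPC codes under the same degree assumptions, namely bounded node degrees and check degrees at least three, and prove the following. First, a deterministic algorithm computes a number $D$ with
\[
D\le \df\le(1+\epsilon)D
\]
in time $O(N^2)$, for any fixed $\epsilon>0$. This is our main result, Theorem~\ref{thm:main}. More precisely, the complexity is $O(N^2\epsilon^{-2-\theta})$ for any fixed $\theta>0$ and all $(\log N)/N\le\epsilon\le1$. The same holds for the minimum max-fractional weight, a lower bound on the minimum distance which is at least $\df$. Second, for $(d_v,d_c)$-regular codes with $3\le d_v<d_c$, we find $\df$ to within an additive error of one in subcubic time, for example $O(N^{2.61})$ for $(3,6)$-regular codes. Third, under the Strong Exponential Time Hypothesis (SETH), the exponent $2$ in the first result cannot be lowered in the worst case, even if $1+\epsilon$ is replaced by an arbitrary constant.

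Several ingredients are known. The reduction of $\df$ to optimization over the fundamental cone is due to Miwa, Wadayama and Takumi~\cite{MWT}. Our dual solutions are the hyperflows of Daskalakis \emph{et al.}~\cite{DDKW}, which simplify the dual witnesses of~\cite{FMSSW}. The steps of our algorithm resemble the push-relabel method~\cite{GT}, and we serve nodes of low label first, as in~\cite{AO}. Replacing exponential weights by a polynomial barrier in order to avoid a logarithmic factor is an idea from online learning~\cite{AB} and spectral sparsification~\cite{BSS}. We also rely on the canonical completion of Koetter and Vontobel~\cite{KV},~\cite{VK}. The new point is that an $L_q$ estimate for a weighted form of this completion controls both the error of the algorithm and its number of steps, so that each facet costs only linear time. The hardness result is a reduction from approximate maximum inner product~\cite{ARW},~\cite{Chen}.

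Section~\ref{sec:cone} reviews the fundamental cone and proves the completion estimate. Section~\ref{sec:flow} presents and analyzes the hyperflow algorithm. In Section~\ref{sec:main} it is applied to the fractional and minimum distance. Section~\ref{sec:hard} contains the hardness result, and Section~\ref{sec:concl} concludes.

\section{The Fractional Distance and the Fundamental Cone}\label{sec:cone}

Consider a binary LDPC code given by a Tanner graph without parallel edges. Let $\cI$, $|\cI|=N$, be the set of variable nodes and $\cJ$ the set of check nodes. The neighbors of $i\in\cI$ and $j\in\cJ$ are denoted by $\cN_i$ and $\cN_j$. Throughout the paper we assume that
\begin{equation}\label{eq:deg}
|\cN_i|\le d_v\quad\forall i\in\cI,\qquad 3\le|\cN_j|\le d_c\quad\forall j\in\cJ,
\end{equation}
where $d_v$ and $d_c$ are constants. Complexity is measured on a random access machine with words of $O(\log N)$ bits. A power of two may have a negative exponent, and $\lfloor a\rfloor_2$ is the largest power of two not exceeding $a>0$.

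The fundamental polytope $\cQ$ consists of the vectors $\bx\in[0,1]^N$ which satisfy~\cite{FWK}
\begin{equation}\label{eq:Q}
\sum_{i\in S}x_i-\sum_{i\in\cN_j\setminus S}x_i\le|S|-1\qquad\forall j\in\cJ,\ S\subseteq\cN_j,\ |S|\text{ odd}.
\end{equation}
For an edge $(i,j)$ of the Tanner graph define
\[
\partial_{i,j}(\bx)=\sum_{k\in\cN_j\setminus i}x_k-x_i .
\]
The inequalities with $|S|=1$ define the fundamental cone
\[
\cK=\{\bx\ge0:\ \partial_{i,j}(\bx)\ge0\text{ for every edge }(i,j)\}.
\]
Let $\cF$ consist of the $N$ unit vectors and of the vectors $(\mathbf 1_S-\mathbf 1_{\cN_j\setminus S})/(|S|-1)$, where $j\in\cJ$, $S\subseteq\cN_j$, $|S|\ge3$ is odd, and $\mathbf 1_S$ is the indicator vector of $S$. Thus $|\cF|=O(N)$. With
\[
g(\bx)=\max_{\bff\in\cF}\ip{\bff}{\bx}
\]
we have $\cQ=\{\bx\in\cK: g(\bx)\le1\}$. Write $\bff=\bff^+-\bff^-$ for the decomposition into positive and negative parts. For $\bx\ge0$ and $\bff\in\cF$,
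\begin{equation}\label{eq:g}
\|\bx\|_\infty\le g(\bx)\le\|\bx\|_1,\qquad \ip{\bff^+}{\bx}\le\tfrac32\|\bx\|_\infty .
\end{equation}
The following is a form of~\cite[Theorem 2]{MWT}.

\begin{lemma}\label{lem:cone}
$\df=\min\{\|\bx\|_1/g(\bx):\ \bx\in\cK,\ \bx\ne0\}$.
\end{lemma}
\begin{pf}
A nonzero vertex $\bx$ of $\cQ$ has $g(\bx)=1$, since otherwise $(1\pm\lambda)\bx\in\cQ$ for small $\lambda>0$. Hence the ratio attains the value $\df$. Conversely, let $\bx\in\cK$ be scaled so that $g(\bx)=1$, and let $\bff\in\cF$ satisfy $\ip{\bff}{\bx}=1$. The face $\{\bz\in\cQ:\ip{\bff}{\bz}=1\}$ contains $\bx$ but not the origin. The least $L_1$ weight on this face is attained at a vertex of $\cQ$, so $\df\le\|\bx\|_1$.
\end{pf}

The minimum max-fractional weight~\cite{FWK},~\cite{VK} is
\[
\dm=\min\{\|\bx\|_1/\|\bx\|_\infty:\ \bx\in\cK,\ \bx\ne0\}.
\]
Every codeword lies in $\cK$, so $\dm$ is a lower bound on the minimum distance. By~\eqref{eq:g} and Lemma~\ref{lem:cone},
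\begin{equation}\label{eq:compare}
1\le\df\le\dm\le\tfrac32\df .
\end{equation}

Call two variable nodes adjacent if they share a check node, and let $\dist$ be the resulting graph distance on $\cI$. Fix an integer $q\ge2$ such that
\begin{equation}\label{eq:q}
d_v(d_c-1)(3/4)^q\le1/2,
\end{equation}
and let $p=q/(q-1)$ be its conjugate exponent. The \emph{completion} of a vector $\br\ge0$ is the vector $\hat\br$ with entries
\[
\hat r_i=\max_{k\in\cI}\,(3/4)^{\dist(i,k)}\,r_k .
\]

\begin{lemma}\label{lem:completion}
For every $\br\ge0$,
\[
\partial_{i,j}(\hat\br)\ge r_i/2\quad\text{for every edge }(i,j),\qquad \|\hat\br\|_q^q\le2\|\br\|_q^q .
\]
In particular $\hat\br\in\cK$.
\end{lemma}
\begin{pf}
If $k$ is adjacent to $i$ then $\hat r_k\ge\frac34\hat r_i$. Since $|\cN_j\setminus i|\ge2$, we get $\partial_{i,j}(\hat\br)\ge\hat r_i/2\ge r_i/2$. At most $(d_v(d_c-1))^n$ nodes lie at distance $n$ from a given node. Hence, by~\eqref{eq:q},
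\[
\sum_i\hat r_i^q\le\sum_kr_k^q\sum_i(3/4)^{q\,\dist(i,k)}\le\sum_kr_k^q\sum_{n\ge0}2^{-n}=2\|\br\|_q^q .
\]
\end{pf}

The next proposition is the canonical completion argument of~\cite{KV},~\cite{VK}. A dual bound with the same exponent $\alpha$ appears in~\cite[Theorem 5.1]{BGU}.

\begin{proposition}\label{prop:sublinear}
Under~\eqref{eq:deg}, $\df\le\dm\le2N^{1/p}=2N^{1-1/q}$. For a $(d_v,d_c)$-regular code with $d_v\ge3$,
\begin{equation}\label{eq:alpha}
\dm=O(N^\alpha),\qquad\alpha=\frac{\log(d_v-1)}{\log((d_v-1)(d_c-1))}.
\end{equation}
\end{proposition}
\begin{pf}
The completion of a unit vector lies in $\cK$ and has largest entry $1$. By H\"older's inequality its $L_1$ weight is at most $2^{1/q}N^{1/p}$.

In the regular case fix $k\in\cI$ and put $x_i=(d_c-1)^{-\dist(i,k)}$. Entries at adjacent nodes differ by a factor of at most $d_c-1$, so $\bx\in\cK$. At most $d_v(d_v-1)^{n-1}(d_c-1)^n$ nodes are at distance $n\ge1$ from $k$. For any integer $n_0\ge0$ we thus have
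\[
\|\bx\|_1\le1+\sum_{n=1}^{n_0}d_v(d_v-1)^{n-1}+N(d_c-1)^{-n_0}.
\]
Taking $n_0=\lceil\log N/\log((d_v-1)(d_c-1))\rceil$ gives~\eqref{eq:alpha}.
\end{pf}

\section{An Iterative Hyperflow Algorithm with Linear Complexity}\label{sec:flow}

A \emph{hyperflow} is a vector $\by=\{y_{i,j}\}\ge0$ indexed by the edges. We think of $y_{i,j}$ as an amount which is removed from $i$ and delivered in full to each node of $\cN_j\setminus i$. The net inflow at $i$ is
\[
\nu_i(\by)=\sum_{j\in\cN_i}\Big(\sum_{k\in\cN_j\setminus i}y_{k,j}-y_{i,j}\Big).
\]
Changing the order of summation gives, for every vector $\bz$,
\begin{equation}\label{eq:adjoint}
\sum_iz_i\,\nu_i(\by)=\sum_{(i,j)}y_{i,j}\,\partial_{i,j}(\bz).
\end{equation}

In this section we are given a supply vector $\bb\ge0$ with at most $d_c$ nonzero entries, a capacity vector $\bc$ with all $c_i\ge1$, and powers of two $\eta$ and $Z$ such that
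\begin{equation}\label{eq:Z}
\eta\le1/2,\qquad \sum_ic_i^p\le Z .
\end{equation}
Note that $N\le\sum_ic_i\le Z$. All these data are rationals of $O(\log N)$ bits with a common denominator of $O(\log N)$ bits. \emph{Problem-H} is to find a hyperflow $\by$ with
\begin{equation}\label{eq:H}
b_i+\nu_i(\by)\le(1+\eta)c_i\qquad\forall i\in\cI .
\end{equation}
By~\eqref{eq:adjoint}, a solution certifies that $\ip{\bb}{\bz}\le(1+\eta)\ip{\bc}{\bz}$ for all $\bz\in\cK$. We will find a solution whenever
\begin{equation}\label{eq:margin}
\ip{\bb}{\bz}\le(1-\eta)\ip{\bc}{\bz}\qquad\forall\bz\in\cK .
\end{equation}

\subsection{The algorithm}

The algorithm keeps a clock $t$. By time $t$, node $i$ has been supplied with the amount $tb_i$ and may store less than $(1+t)c_i$. Its unused storage is $c_is_i$, where $s_i>0$ is called its \emph{slack}. It also holds an \emph{excess} $e_i\ge0$ which has been neither stored nor forwarded. Put $m=q+1$ and
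\[
r_i=1/s_i,\qquad x_i=s_i^{-m}.
\]
We call $x_i$ the \emph{price} of $i$. A node stores its excess, which raises its price, until it becomes no more expensive to forward the excess through a check node. This keeps the price vector close to $\cK$. The parameters are
\[
\delta=\Big\lfloor\frac{\eta}{16m^2}\Big\rfloor_2,\qquad T=\frac1\eta,\qquad\tau=\frac{\delta}{4Z},\qquad B=\frac{24Z}{\delta\,\eta^{1+1/q}},
\]
where $B$ may be rounded up to a power of two. A node $i$ is \emph{active} if $e_i\ge\delta c_is_i$. An edge $(i,j)$ is \emph{admissible} if $\partial_{i,j}(\bx)\le0$.

\begin{algorithm}\label{alg:flow}
The input is a Tanner graph and $\bb,\bc,\eta,Z$ as above.
\begin{enumerate}
\item \textbf{Initialization:} Set $t=0$, $\by=0$, and $s_i=1$, $e_i=0$ for all $i$.
\item \textbf{Iteration:} Perform any one of the following steps whose condition holds.
\begin{itemize}
\item \emph{Tick}, if no node is active. Add $\tau$ to $t$. For all $i$, add $\tau$ to $s_i$ and $\tau b_i$ to $e_i$.
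\item \emph{Absorption at $i$}, if $i$ is active and no edge $(i,j)$ is admissible. Let $h=\lfloor\delta\min(s_i^m,1)\rfloor_2$. Subtract $h$ from $s_i$ and $c_ih$ from $e_i$.
\item \emph{Transfer along $(i,j)$}, if $i$ is active, $(i,j)$ is admissible, and no node of $\cN_j\setminus i$ is active. Add $\delta s_i$ to $y_{i,j}$ and to $e_k$ for every $k\in\cN_j\setminus i$. Subtract $\delta s_i$ from $e_i$.
\end{itemize}
\item \textbf{Loop control:} If some $s_i<(2Z)^{-1/q}$, or if more than $B$ steps have been performed, exit with failure. Otherwise, if $t=T$ and no node is active, output $\eta\by$ and exit. In all other cases return to 2).
\end{enumerate}
\end{algorithm}

In an absorption $h\le\delta s_i$. Hence all steps preserve $s_i>0$ and $e_i\ge0$. Each of the three steps also preserves the balance equation
\begin{equation}\label{eq:balance}
tb_i+\nu_i(\by)=c_i(1+t-s_i)+e_i\qquad\forall i\in\cI,
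\end{equation}
which holds initially.

\subsection{Efficient implementation}

\begin{proposition}\label{prop:impl}
Algorithm~\ref{alg:flow} always has a step available, and it can be implemented in time $O(Z\eta^{-2-1/q})$. If it does not fail, its output solves Problem-H. These statements do not require~\eqref{eq:margin}.
\end{proposition}
\begin{pf}
At a successful exit $e_i<c_is_i$ for all $i$. Then~\eqref{eq:balance} gives $Tb_i+\nu_i(\by)\le(1+T)c_i$. Dividing by $T$ shows that $\eta\by$ satisfies~\eqref{eq:H}.

We store $s_i-t$ in place of $s_i$. A tick then changes only $t$ and the excess at the nodes with $b_i>0$, and only these nodes can become active. Thus every step changes $O(1)$ stored values, and a list of the active nodes can be maintained in constant time per step.

To select the steps, we keep a stack of active nodes whose prices strictly decrease from bottom to top. If the stack is empty, we place any active node on it, or perform a tick if there is none. Otherwise let $i$ be the top node. If $i$ has no admissible edge, we absorb at $i$ and remove it from the stack. If it has one, say $(i,j)$, then every $k\in\cN_j\setminus i$ has $x_k<x_i$, because there are at least two such nodes and all prices are positive. If one of these nodes is active, we place it on the stack. If none is, we transfer along $(i,j)$ and remove $i$.

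An absorption or a transfer affects only the removed node and nodes which were inactive. Hence the stack keeps its defining property, and in particular holds at most $N$ nodes. Every removal comes with a step, so the total number of operations is $O(N+B)=O(Z\eta^{-2-1/q})$.

It remains to check the size of the numbers. Before any step, $s_i^m\ge(2Z)^{-m/q}\ge(2Z)^{-2}$. Therefore $\tau$, every $h$ and every $s_i$ are multiples of $\delta/(4Z^2)$. Also $s_i\le1+T$, and there are at most $B+1$ steps. It follows that all stored values have $O(\log N)$ bits over a common denominator. Prices are not stored. Admissibility is tested by clearing denominators in an inequality with at most $d_c$ terms $s_k^{-m}$, which takes $O(1)$ word operations.
\end{pf}

\subsection{Convergence}

Define
\[
V=\sum_ic_is_i^{-q}.
\]
Absorptions increase $V$, ticks decrease it, and transfers leave it unchanged. Let $G$ be the total increase of $V$ over all absorptions performed so far.

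\begin{lemma}\label{lem:inv}
Suppose that~\eqref{eq:margin} holds. Then, throughout Algorithm~\ref{alg:flow},
\begin{align}
e_i&\le2\delta c_is_i&&\forall i\in\cI,\label{eq:inv1}\\
\partial_{i,j}(\bx)&\ge-2m\delta r_i&&\text{for every edge }(i,j),\label{eq:inv2}\\
V+\tfrac{\eta}{2}G&\le2Z.\label{eq:inv3}
\end{align}
\end{lemma}
\begin{pf}
The three statements hold initially. We assume that they have held up to some step and prove them after it. Primes denote values after the step. Note that~\eqref{eq:inv3} implies $s_i\ge(2Z)^{-1/q}$. Note also that in an absorption $s_i'\ge(1-\delta)s_i$, and therefore
\begin{equation}\label{eq:ratio}
s_i/s_i'\le(s_i/s_i')^m\le\frac1{1-m\delta}\le2 .
\end{equation}

\emph{Proof of~\eqref{eq:inv1}.} An absorption lowers the left side by $c_ih$ and the right side by only $2\delta c_ih$. In a transfer from $i$, each receiving node $k$ is inactive and has $s_k>s_i$. Hence $e_k'\le\delta c_ks_k+\delta s_i\le2\delta c_ks_k$. For a tick, first apply~\eqref{eq:margin} to the completion of the $i$th unit vector. H\"older's inequality, \eqref{eq:Z} and Lemma~\ref{lem:completion} give $b_i\le2^{1/q}Z^{1/p}$. Thus
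\[
\tau b_i\le\frac{4^{1/q}}4\,\delta\,(2Z)^{-1/q}\le\delta s_i .
\]
Since no node is active before a tick, $e_i'\le2\delta c_is_i\le 2\delta c_is_i'$.

\emph{Proof of~\eqref{eq:inv2}.} A transfer does not change the prices. An absorption at $i$ raises only $x_i$, so only the edges $(i,j)$ need to be checked. These had $\partial_{i,j}(\bx)>0$. By $h\le\delta s_i^m$ and~\eqref{eq:ratio},
\[
x_i'-x_i\le mh\,(s_i')^{-m-1}\le m\delta\,(s_i/s_i')^m\,r_i'\le2m\delta r_i',
\]
as required.

Now consider a tick and an edge $(i,j)$. If $s_k\le s_i$ for some $k\in\cN_j\setminus i$, then $x_k'\ge x_i'$ and $\partial_{i,j}(\bx')\ge0$. Otherwise put $\lambda=s_i/(s_i+\tau)<1$. Then $x_i'=\lambda^mx_i$, and $x_k'\ge\lambda^mx_k$ for all $k\in\cN_j\setminus i$. Since $r_i'=\lambda r_i$,
\[
\partial_{i,j}(\bx')\ge\lambda^m\partial_{i,j}(\bx)\ge-2m\delta\lambda^mr_i\ge-2m\delta r_i' .
\]

\emph{Proof of~\eqref{eq:inv3}.} We bound the effect of each step, up to and including the present one, on the potential
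\[
P=V+q\sum_ie_ix_i\ \ge\ V .
\]
A transfer along $(i,j)$ changes $P$ by $q\delta s_i\,\partial_{i,j}(\bx)\le0$.

For an absorption at $i$ we have
\[
V'-V=qc_i\int_{s_i'}^{s_i}\xi^{-m}\,d\xi\le qc_ihx_i' .
\]
Consequently, using~\eqref{eq:inv1} and~\eqref{eq:ratio},
\begin{align}
P'-P&=V'-V-qc_ihx_i'+qe_i(x_i'-x_i)\le qe_i\,m\int_{s_i'}^{s_i}\xi^{-m-1}\,d\xi\nonumber\\
&\le\frac{me_i}{c_is_i'}(V'-V)\le4m\delta\,(V'-V)\le\frac\eta2(V'-V).\label{eq:Pabs}
\end{align}

For a tick we have
\begin{equation}\label{eq:decay}
V-V'=q\sum_ic_i\int_{s_i}^{s_i+\tau}\xi^{-m}\,d\xi\ge q\tau\ip{\bc}{\bx'} .
\end{equation}
Let $\bz$ be the completion of $\br'$. By Lemma~\ref{lem:completion} and by~\eqref{eq:inv2}, which has already been proved after the step, $\bx'+4m\delta\bz\in\cK$. Furthermore $\|\br'\|_q^q\le V'\le V\le2Z$, so that
\[
\ip{\bc}{\bz}\le\|\bc\|_p\|\bz\|_q\le Z^{1/p}(4Z)^{1/q}\le2Z .
\]
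Applying~\eqref{eq:margin} to $\bx'+4m\delta\bz$ and using $\bb\ge0$ gives
\[
\ip{\bb}{\bx'}\le(1-\eta)\ip{\bc}{\bx'}+8m\delta Z .
\]
A tick lowers all prices. Hence, by~\eqref{eq:decay} and $8mq\delta\le\eta/2$,
\begin{equation}\label{eq:Ptick}
P'-P\le-(V-V')+q\tau\ip{\bb}{\bx'}\le-\eta\,(V-V')+\frac{\eta\tau Z}2 .
\end{equation}

Let $V$ and $G$ now denote the values after the present step. The initial value of both $P$ and $V$ is $V_0=\sum_ic_i\le Z$. The total decrease of $V$ over all ticks is $V_0+G-V$, and their total duration is at most $1/\eta$. Summing~\eqref{eq:Pabs} and~\eqref{eq:Ptick} yields
\[
V\le V_0+\frac\eta2G-\eta\,(V_0+G-V)+\frac Z2,
\]
that is, $(1-\eta)V+\frac\eta2G\le(1-\eta)V_0+\frac Z2$. Dividing by $1-\eta\in[\frac12,1)$ gives $V+\frac\eta2G\le V_0+Z\le2Z$.
\end{pf}

\begin{proposition}\label{prop:conv}
If~\eqref{eq:margin} holds, then Algorithm~\ref{alg:flow} does not fail.
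\end{proposition}
\begin{pf}
By~\eqref{eq:inv3}, we always have $s_i\ge(2Z)^{-1/q}$ and $G\le4Z/\eta$. It remains to show that at any moment at most $B$ steps have been performed.

The number of ticks is at most $T/\tau=4Z/(\delta\eta)$.

An absorption which starts with $s_i\le1$ has $h\ge\delta s_i^m/2$. It increases $V$ by at least $qhs_i^{-m}\ge\delta$. There are thus at most $G/\delta\le4Z/(\delta\eta)$ such steps. An absorption which starts with $s_i>1$ has $h=\delta$. The total decrease of $s_i$ is at most $1+T$, so there are at most $N(1+T)/\delta\le2Z/(\delta\eta)$ of these.

To count the transfers, let $R_i$ be the largest value taken so far by $r_i$. Only absorptions at $i$ increase $r_i^q$, and $c_i\ge1$. Hence
\[
\|\bR\|_q^q\le N+G\le5Z/\eta .
\]
Each transfer along $(i,j)$ adds at least $\delta/R_i$ to $y_{i,j}$. By~\eqref{eq:balance} and~\eqref{eq:inv1}, $\nu_i(\by)\le(1+T)c_i\le2c_i/\eta$. Lemma~\ref{lem:completion} and~\eqref{eq:adjoint} now bound the number of transfers by
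\begin{align*}
\frac1\delta\sum_{(i,j)}y_{i,j}R_i
&\le\frac2\delta\sum_{(i,j)}y_{i,j}\,\partial_{i,j}(\hat\bR)
=\frac2\delta\sum_i\hat R_i\,\nu_i(\by)\\
&\le\frac4{\delta\eta}\|\bc\|_p\|\hat\bR\|_q
\le\frac{4Z}{\delta\eta}\Big(\frac{10}\eta\Big)^{1/q}
\le\frac{13Z}{\delta\,\eta^{1+1/q}} .
\end{align*}
The four counts add up to at most $23Z/(\delta\eta^{1+1/q})<B$.
\end{pf}

\section{Bounds on the Fractional and Minimum Distance in Quadratic Complexity}\label{sec:main}

By Lemma~\ref{lem:cone}, a number $D>0$ is a lower bound on $\df$ if and only if
\begin{equation}\label{eq:facet}
D\ip{\bff}{\bz}\le\|\bz\|_1\qquad\forall\bz\in\cK
\end{equation}
for every $\bff\in\cF$. We test~\eqref{eq:facet} by treating $\bff^+$ as a supply and $\bff^-$ as additional capacity. A single value $D$ is shared by all the tests and is lowered only when a test fails. This avoids a separate bisection for each $\bff$.

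\begin{algorithm}\label{alg:main}
The input is a Tanner graph satisfying~\eqref{eq:deg} and $\epsilon\in(0,1]$.
\begin{itemize}
\item Set $\eta=\lfloor\epsilon/8\rfloor_2$ and $D=\lfloor4N^{1/p}\rfloor_2$. Let $Z$ be the least power of two which is at least $(1+9d_c)N$.
\item \textbf{loop over $\bff\in\cF$}
\begin{itemize}
\item Run Algorithm~\ref{alg:flow} with $\bb=(1+\eta)D\bff^+$ and $\bc=\mathbf 1+D\bff^-$, where $\mathbf 1$ is the all-ones vector.
\item If it fails, replace $D$ by $D-\eta\lfloor D\rfloor_2$ and repeat with the same $\bff$.
\end{itemize}
\item Output $D$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $d_v$, $d_c$ and $\theta>0$, and let the integer $q\ge\max(2,1/\theta)$ satisfy~\eqref{eq:q}. For every Tanner graph satisfying~\eqref{eq:deg} and every $\epsilon$ with $(\log N)/N\le\epsilon\le1$, Algorithm~\ref{alg:main} outputs a number $D$ such that
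\[
D\le\df\le(1+\epsilon)D .
\]
Its complexity is $O(N^2\epsilon^{-2-\theta})$, with a constant depending only on $d_v$, $d_c$ and $q$. If the loop is restricted to the unit vectors, the same holds with $\dm$ in place of $\df$.
\end{theorem}
\begin{pf}
We always have $D\le4N^{1/p}$. The vector $\bff^-$ has at most $d_c$ nonzero entries, each at most $1/2$. Since $p\le2$,
\[
\sum_ic_i^p\le N+d_c\,(3N^{1/p})^p\le(1+9d_c)N,
\]
so~\eqref{eq:Z} holds in every run.

A successful run solves Problem-H by Proposition~\ref{prop:impl}. It thus certifies $D\ip{\bff^+}{\bz}\le\|\bz\|_1+D\ip{\bff^-}{\bz}$ on $\cK$, which is~\eqref{eq:facet}. Inequality~\eqref{eq:facet} remains true when $D$ is replaced by a smaller positive number. Therefore the final value of $D$ satisfies it for all $\bff\in\cF$, and $D\le\df$.

Next suppose that $(1+6\eta)D\le\df$ at the start of a run. For $\bz\in\cK$, \eqref{eq:g} and Lemma~\ref{lem:cone} give
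\[
(1+4\eta)D\ip{\bff^+}{\bz}-D\ip{\bff^-}{\bz}
=D\ip{\bff}{\bz}+4\eta D\ip{\bff^+}{\bz}
\le(1+6\eta)Dg(\bz)\le\|\bz\|_1 .
\]
Since $(1+\eta)/(1-\eta)\le1+4\eta$, condition~\eqref{eq:margin} holds, and the run succeeds by Proposition~\ref{prop:conv}. A failure therefore implies
\begin{equation}\label{eq:fail}
\df<(1+6\eta)D .
\end{equation}
The value $D'$ which replaces $D$ satisfies $(1-\eta)D\le D'\le(1-\eta/2)D$. For $\eta\le1/8$ we have $1+6\eta\le(1+8\eta)(1-\eta)$, so $\df\le(1+8\eta)D'$. Initially $D\ge2N^{1/p}\ge\df$ by Proposition~\ref{prop:sublinear}. Hence $\df\le(1+\epsilon)D$ at all times.

By~\eqref{eq:fail} and $\df\ge1$, failures occur only when $D>1/2$. Thus $D$ is always a multiple of $\eta/2$, and the data of each run have $O(\log N)$ bits. Moreover, the number of failures is $O(\eta^{-1}\log N)=O(N)$. There are $|\cF|=O(N)$ successful runs. By Proposition~\ref{prop:impl} each run costs $O(N\epsilon^{-2-1/q})$, which gives the stated complexity.

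For $\dm$ the proof is identical, with $g(\bz)$ replaced by $\|\bz\|_\infty$.
\end{pf}

Since $\df$ is sublinear, a relative guarantee also yields a strong additive one.

\begin{corollary}\label{cor:regular}
Fix $3\le d_v<d_c$ and $\theta>0$, and let $\alpha<1/2$ be given by~\eqref{eq:alpha}. For every $(d_v,d_c)$-regular code, a number $D$ with $D\le\df\le D+1$ can be computed deterministically in time $O(N^{2+2\alpha+\theta})$.
\end{corollary}
\begin{pf}
Apply Theorem~\ref{thm:main} with $\epsilon=1$ to obtain $D_1\le\df\le2D_1$. Then apply it with $\epsilon=1/(2D_1)\le1$. By Proposition~\ref{prop:sublinear}, $1/\epsilon=O(N^\alpha)$. This value of $\epsilon$ is therefore allowed for all large $N$, and the complexity is $O(N^{2+\alpha(2+\theta)})$. The output satisfies $0\le\df-D\le\epsilon D\le\epsilon\df\le1$.
\end{pf}

For instance, the complexity is $O(N^{2.61})$ for $(3,6)$-regular codes, and $O(N^{2.78})$ for the $(3,4)$-regular codes used in the distance experiments of~\cite{BG}.

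\emph{Discussion.} The hyperflows found in the successful runs form a certificate for $D\le\df$. It has $O(N^2)$ entries and can be verified from~\eqref{eq:H} alone. The version for $\dm$ certifies a lower bound on the minimum distance in the same way. That bound differs from the minimum distance bound of~\cite[Section V]{BG}, which fixes a local codeword, and we do not claim to approximate the latter.

Theorem~\ref{thm:main} concerns single parity checks. It extends to a bounded-degree generalized LDPC code whenever each local polytope is described by the box constraints and the inequalities~\eqref{eq:Q} of dual codewords of weight at least three. One simply replaces each constraint node by these parity checks. This covers the $(7,4)$ Hamming code: the $70$ inequalities listed in~\cite{BG} are $14$ box constraints and eight inequalities for each of the seven nonzero dual codewords. Our analysis does not cover arbitrary local codes.

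\section{A Conditional Lower Bound on the Complexity}\label{sec:hard}

SETH~\cite{IP} states that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O((2-\gamma)^n)$. In the maximum inner product problem one is given sets $\cU,\cV\subseteq\{0,1\}^\ell$ of $n$ vectors each, and the goal is to find
\[
\OPT=\max_{\bu\in\cU,\ \bv\in\cV}\ip{\bu}{\bv}.
\]
We use the following result of Chen, which builds on~\cite{ARW} and~\cite{Rub}.

\cite[Theorem 1.5]{Chen}: Let $\omega(\log n)<\ell<n^{o(1)}$, and let $\kappa\ge2$ satisfy $\kappa=(\ell/\log n)^{o(1)}$. Under SETH, no algorithm of complexity $n^{2-\Omega(1)}$ always outputs a number between $\OPT$ and $\kappa\cdot\OPT$.

We only need the case where $\ell=\lceil\log^2n\rceil$ and $\kappa$ is constant. The reduction uses small graphs on which every nonzero value is expensive. They come from the girth argument of~\cite{FWK}.

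\begin{lemma}\label{lem:gadget}
For every integer $Y\ge2$ one can construct, in time $Y^{O(1)}$, a Tanner graph $\Gamma_Y$ with all degrees equal to $4$, such that $\|\bx\|_\infty\le\|\bx\|_1/Y$ on its fundamental cone.
\end{lemma}
\begin{pf}
Let $h=\lceil\log_3Y\rceil$. The construction of Margulis~\cite{Mar} gives, in time $2^{O(h)}$, a $4$-regular graph with $2^{O(h)}$ vertices and girth greater than $4h$. Let $\Gamma_Y$ be its bipartite double cover, whose girth is at least as large.

Fix a variable node $i$, and sum $\bx$ over the endpoints of all non-backtracking paths of a given even length from $i$. Each such path can be continued through at least three check nodes. By the cone inequalities, the sum grows by a factor of at least $3$ when the length grows by $2$. Paths of length $2h$ have distinct endpoints, so $\|\bx\|_1\ge3^hx_i\ge Yx_i$.
\end{pf}

Consider an instance $(\cU,\cV)$ with $n\ge2$. Delete each coordinate on which all of $\cU$ or all of $\cV$ vanishes, keeping repeated vectors as separate elements. If no coordinate remains, then $\OPT=0$. We may therefore assume that $\OPT\ge1$, and we let $\ell$ be the number of remaining coordinates. Fix an integer $L\ge1$ and put
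\[
F=\lceil n^{1/L}\rceil,\qquad W=2^{L+3}F\ell^2\lceil\log_2n\rceil,\qquad Y=3\ell W .
\]
We use three components.
\begin{itemize}
\item A \emph{link} between variable nodes $i$ and $i'$ consists of a new copy of $\Gamma_Y$ and a check node on $\{i,i',z\}$, where $z$ is a variable node of that copy. On $\cK$ it forces $|x_i-x_{i'}|\le x_z$. Its inequalities hold if $x_i=x_{i'}\ge0$ and $\bx$ vanishes on the copy.
\item A \emph{wire} is a sequence of variable nodes in which consecutive nodes are linked.
\item An \emph{adder} on a nonempty set of input nodes is a balanced binary tree with the inputs as leaves. Each internal node is a new variable node, joined to its two children by a check node of degree three. The root is the output. On $\cK$, every value in the adder is at most the sum of the inputs. Its inequalities hold if the inputs are nonnegative and every internal node carries the sum of its children.
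\end{itemize}
The Tanner graph is assembled as follows.
\begin{enumerate}
\item For each $\bv\in\cV$, create a wire of $W$ nodes.
\item For each coordinate $k$, create an adder whose inputs are the $k$th nodes of the wires of those $\bv$ with $v_k=1$.
\item For each coordinate $k$, arrange wires of $2F$ nodes each in a complete $F$-ary tree of depth $L$. Link the first node of the root wire to the output of the adder of $k$. If a wire is the $a$th child of its parent, place a check node of degree three on its first node and on nodes $2a-1$ and $2a$ of the parent. Assign a distinct leaf wire to each $\bu\in\cU$, which is possible because $F^L\ge n$.
\item For each nonzero $\bu\in\cU$, create an adder whose inputs are the last nodes of the leaf wires assigned to $\bu$ in the trees $k$ with $u_k=1$.
\end{enumerate}
All variable degrees are at most $5$, and all check degrees are $3$ or $4$. Since $F^L\le2^Ln$, there are $O(nW)$ nodes outside the copies of $\Gamma_Y$, and $O(nW)$ links. The block length and the construction time are therefore $O(nW^{C})$ for an absolute constant $C$.

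\begin{proposition}\label{prop:reduction}
For this Tanner graph,
\[
\frac{W}{2^{L+1}\OPT}\le\dm\le\frac{2W}{2^L\,\OPT}.
\]
\end{proposition}
\begin{pf}
For the upper bound let $(\bu,\bv)$ be an optimal pair. Give the value $1$ to the wire of $\bv$. In each tree $k$ with $v_k=1$, follow the path from the root to the leaf of $\bu$, and give the value $2^\lambda$ to the wire at depth $\lambda$. Give the value $0$ to all other wires and to all copies of $\Gamma_Y$. In each adder let every internal node carry the sum of its children.

The adder of $k$ outputs $v_k$, so all links are satisfied. A check node between a wire and its parent sees values of the form $(2a,a,a)$ or $(0,a,a)$ with $a\ge0$. Hence the resulting vector $\bx$ lies in $\cK$. The adder of $\bu$ outputs $2^L\OPT$, and the other adders of part 4) vanish. Adding the contributions of the four parts gives
\[
\|\bx\|_1\le W+\ell\lceil\log_2n\rceil+2^{L+2}F\ell+2^L\ell^2\le2W .
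\]

For the lower bound let $\bx\in\cK$ with $\|\bx\|_1=1$, and put $E=1/Y$. By Lemma~\ref{lem:gadget}, every value in a copy of $\Gamma_Y$ is at most $E$, and the sum of $x_z$ over all links is at most $E$. Let $\beta_{\bv}$ be the smallest value on the wire of $\bv$, and let $\mu_k=\sum_{\bv}v_k\beta_{\bv}$. Then
\[
\mu_k\le\sum_{\bv}\beta_{\bv}\le1/W .
\]
A value on the wire of $\bv$ exceeds $\beta_{\bv}$ by at most the sum of $x_z$ over the links of that wire. Hence the values in the adder of $k$ are at most $\mu_k+E$, and those on the root wire of tree $k$ are at most $\mu_k+2E$. If the values on a wire are at most $a$, then those on its children are at most $2a+E$. By induction, the values at depth $\lambda$ in tree $k$ are at most $2^\lambda(\mu_k+3E)-E$. The values in the adder of $\bu$ are then at most
\[
2^L\sum_ku_k(\mu_k+3E)\le2^L\Big(\sum_{\bv}\beta_{\bv}\ip{\bu}{\bv}+3\ell E\Big)\le\frac{2^L(\OPT+1)}W .
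\]
Since $3E\le1/W$ and $\OPT\ge1$, each of the above bounds is at most $2^{L+1}\OPT/W$. Thus $\|\bx\|_\infty\le2^{L+1}\OPT/W$.
\end{pf}

\begin{theorem}\label{thm:hard}
Assume SETH, and let $\gamma>0$ and $\kappa\ge1$ be constants. No algorithm of complexity $O(N^{2-\gamma})$ outputs a number $D$ with $D\le\df\le\kappa D$ for every Tanner graph with variable degrees at most $5$ and check degrees $3$ or $4$. The same holds for $\dm$.
\end{theorem}
\begin{pf}
We may assume $\gamma<1$. By Proposition~\ref{prop:reduction} and~\eqref{eq:compare}, both $\df\cdot\OPT$ and $\dm\cdot\OPT$ lie between $W/(3\cdot2^L)$ and $2W/2^L$. Given such a $D$, the number $2W/(2^LD)$ therefore lies between $\OPT$ and $6\kappa\cdot\OPT$.

For $\ell\le\lceil\log^2n\rceil$ and fixed $L$ we have $W=n^{1/L+o(1)}$. The total complexity, including the construction, is thus at most $n^{(1+C/L)(2-\gamma)+o(1)}$. For a large enough constant $L$ this is $O(n^{2-\gamma/2})$, which contradicts~\cite[Theorem 1.5]{Chen}.
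\end{pf}

\section{Conclusion}\label{sec:concl}

For binary LDPC codes with bounded degrees and check degrees at least three, we showed that the fractional distance can be bounded from below to any fixed relative accuracy in time $O(N^2)$. This keeps the complexity of~\cite{BG} and replaces its additive guarantee by a multiplicative one. For regular codes with $3\le d_v<d_c$, the same algorithm reaches an additive error of one in subcubic time. Under SETH, the exponent $2$ is optimal in the worst case for every constant approximation factor. The hard graphs are irregular, so a subquadratic algorithm for regular or random codes is not excluded.

\end{document}
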